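# Gaps between ordered returns of a continuous martingale: a sharp exponent for the Rényi jump test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi test of Bibinger (2024) reports a price jump when the largest gap between ordered high-frequency returns is big. It is calibrated on i.i.d. normal variables, for which this gap has order $(\log n)^{-1/2}$. We determine how large the gap between $n$ equidistant returns, scaled by $\sqrt n$, can be for a continuous martingale with volatility in $[1,R]$. No regularity is assumed and leverage is arbitrary. Up to powers of $\log\log n$, the worst-case order is
$$(\log n)^{-\theta/2},\qquad \theta=\big(R-\sqrt{R^2-1}\big)^2 .$$
Hence the gaps always vanish, which gives a jump test without spot volatility estimation. On the other hand, the normal calibration has worst-case size tending to one for every $R>1$. For i.i.d. returns and $R_n\to1$ we find the exact limit of the worst-case size. In that class the normal-theory limit law holds uniformly if and only if $(R_n-1)(\log\log n)^2\to0$.

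## 1 Introduction

A price jump shows up in a record of returns as an observation far away from the others. There are two ways to make this precise. One can compare the largest return with the value that theory predicts for it, as in the Gumbel test of Lee and Mykland (2008). Or one can compare it with its neighbours in the ordered sample. This is the idea of the *Rényi test* of Bibinger (2024).

For a log-price $(X_t)_{t\in[0,1]}$, write
$$Y_j=\sqrt n\,\big(X_{j/n}-X_{(j-1)/n}\big),\qquad G_n=\max_{2\le j\le n}\big(Y_{(j)}-Y_{(j-1)}\big),$$
where $Y_{(1)}\le\dots\le Y_{(n)}$ are the ordered returns. If $X$ is a standard Brownian motion, then
$$\sqrt{2\log n}\;G_n\stackrel{d}{\longrightarrow}\mathfrak D,\qquad \mathbb P(\mathfrak D\le x)=\prod_{i\ge1}\big(1-e^{-ix}\big)^2,\quad x>0. \tag{1}$$
This is due to Deheuvels (1985) and is Theorem 1 of Bibinger (2024). The Rényi test applies (1) after dividing each return by an estimate of the spot volatility.

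The usual theory for extremes of returns approximates them by independent normal variables. Palmes and Woerner (2016) extend the Gumbel test to finitely many volatility jumps of limited size. Ma and Feng (2026) treat it for continuous Itô volatility with *leverage*, that is, with dependence between the volatility and the Brownian motion driving the price. If we only know that the volatility lies in $[1,R]$, the error of the normal approximation can be of order $(R-1)\sqrt{\log n}$. This does not even show that $G_n$ stays bounded.

We show that $G_n$ nevertheless tends to zero, and we find the worst-case rate. Its exponent is governed by
$$\theta=\theta(R)=\big(R-\sqrt{R^2-1}\big)^2\in(0,1].$$
This function has a square-root singularity at $R=1$. For instance, $\theta(1.01)\approx0.75$ and $\theta(1.25)=1/4$. The loss against (1) is caused by leverage. It occurs even for volatilities that satisfy the mean-square regularity condition of Bibinger (2024, Assumption 1) with any given index $\alpha<1/2$.

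The core of the paper is a sharp bound for the amount by which a martingale overshoots a high level. Related results concern other quantities. The extremal tail probabilities under bounded volatility are known from stochastic control, see McNamara (1983) and Peng, Yang and Yao (2023). Cramér-type theorems such as that of Grama and Haeusler (2000) compare martingale tails with normal tails when the quadratic variation is nearly constant. Armstrong and Zeitouni (2016) find anomalous exponents for probabilities of small sets in the centre of the distribution. For fixed $R>1$, the extremal tail probabilities at level $u$ differ by a factor exponential in $u^2$, whereas gaps depend on the ratio of two nearby tail probabilities of the same martingale. We are not aware of an earlier sharp bound for this ratio.

Section 2 collects elementary estimates. Section 3 derives the overshoot bound, the sharp exponent in Theorem 1, and a jump test. Section 4 lets $R\to1$ and locates in Theorem 2 the point at which (1) breaks down. After an outlook, Section 6 constructs the extremal volatility.

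## 2 Elements of martingales with bounded volatility

Let $\mathcal M(R)$ be the set of laws on $C[0,1]$ of processes
$$X_t=\int_0^t\sigma_s\,\mathrm dW_s,\qquad 1\le\sigma_s\le R,$$
where $W$ is a Brownian motion for some filtration $(\mathcal F_t)$ and $\sigma$ is progressively measurable. We write $X\in\mathcal M(R)$ if the law of $X$ is in this set. A bounded drift would change $G_n$ by only $O(n^{-1/2})$, so we omit it.

Equivalently, $X$ is a continuous martingale started at zero for which $X_t^2-t$ is a submartingale and $X_t^2-R^2t$ is a supermartingale. Since fourth moments are uniformly bounded, $\mathcal M(R)$ is closed under weak convergence. It is also stable under conditioning and scaling: given $\mathcal F_s$, the law of $\big(d^{-1/2}(X_{s+td}-X_s)\big)_{t\in[0,1]}$ almost surely belongs to $\mathcal M(R)$. Every bound for terminal values therefore applies to each rescaled increment, conditionally on its past.

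Throughout, $1\le R\le R_0$, and the constants $c,C>0$ depend only on $R_0$. Inequalities are asserted for sufficiently large $n$ or $u$. We write
$$\ell=\log n,\qquad \ell_2=\log\log n,$$
and $\bar\Phi=1-\Phi$ for the standard normal tail function. The estimates in the first lemma are standard. Part (b) is the extremal tail bound mentioned above.

**Lemma 1.** *Let $M\in\mathcal M(R)$.*

*(a) For $0<a<1$, $\ \mathbb E\exp\big(aM_1^2/(2R^2)\big)\le(1-a)^{-1/2}$.*

*(b) For $z\ge0$, $\ \frac{2}{1+R}\bar\Phi(z)\le\mathbb P(M_1>z)\le\frac{2R}{1+R}\bar\Phi(z/R)\le e^{-z^2/(2R^2)}$.*

*(c) For $x\in\mathbb R$ and $0<\delta\le1$, $\ \mathbb E\exp\big(-(M_1-x)^2/(2\delta^2)\big)\ge(\delta/2)^{R^2}e^{-x^2/2}$.*

*Proof.* (a) The exponential martingale gives $\mathbb Ee^{tM_1}\le e^{t^2R^2/2}$. Integrate over $t\sim\mathcal N(0,a/R^2)$.

(b) Put $F(z)=\frac2{1+R}\bar\Phi(z)$ for $z\ge0$ and $F(z)=1-\frac{2R}{1+R}\bar\Phi(-z/R)$ for $z<0$. Then $F\in C^2$. On $z>0$ we have $F''\ge0$ and $zF'+F''=0$. On $z<0$ we have $F''\le0$ and $zF'+R^2F''=0$. Hence $zF'+\sigma^2F''\ge0$ everywhere. By Itô's formula, $F\big((z-M_t)/\sqrt{1-t}\big)$ is a bounded submartingale. Letting $t\uparrow1$ gives $\mathbb P(M_1\ge z)\ge F(z)$ for all real $z$. Continuity of $F$ gives the lower bound. For the upper bound, use $-M$ and $-z$.

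(c) With $d=1+\delta^2-t$, the bounded process $H_t=d^{-R^2/2}\exp\big(-(M_t-x)^2/(2d)\big)$ has drift
$$H_t\Big(\frac{R^2-\sigma_t^2}{2d}+\frac{(\sigma_t^2-1)(M_t-x)^2}{2d^2}\Big)\ge0 .$$
The claim follows from $\mathbb EH_1\ge H_0$. ∎

These bounds already settle the centre of the sample.

**Lemma 2.** *With probability tending to one, uniformly over $X\in\mathcal M(R)$, we have $\max_j|Y_j|\le2R\sqrt\ell$, and every interval $[Y_{(j-1)},Y_{(j)}]$ that meets $[-\sqrt\ell/2,\sqrt\ell/2]$ has length at most $2/\ell$.*

*Proof.* The first claim follows from Lemma 1(b). For $|x|\le\sqrt\ell$, Lemma 1(c) with $\delta=\ell^{-2}$ gives
$$\mathbb P\big(|Y_j-x|<1/(2\ell)\,\big|\,\mathcal F_{(j-1)/n}\big)\ge(2\ell^2)^{-R^2}n^{-1/2}-e^{-\ell^2/8}\ge n^{-2/3}.$$
So this interval contains no return with probability at most $\exp(-n^{1/3})$. Take a union bound over $x\in\ell^{-1}\mathbb Z\cap[-\sqrt\ell,\sqrt\ell]$. ∎

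## 3 Maximal spacings based on a reverse Hölder inequality

A Brownian motion conditioned to end above a high level $u$ travels there almost along a straight line. Its speed at the end is about $u$, and it overshoots by about $1/u$. Leverage can favour other routes. However, a likely route cannot use much more than $R^2$ times the energy of the straight line, and this restriction applies afresh at every time. It limits how much the route can slow down.

> **Reverse Hölder inequalities.** For a function with $g(0)=0$, the Cauchy–Schwarz inequality gives $g(x)^2/x\le\int_0^xg'^2$. Since Gehring (1973) it has been known that a converse inequality, valid on all scales, forces additional regularity. Sharp one-dimensional exponents go back to D'Apuzzo and Sbordone (1990). Cardaliaguet (2009) and Cannarsa and Cardaliaguet (2010) apply one-sided versions to optimal trajectories of Hamilton–Jacobi equations. Lemma 3 is a variant of these results. We apply it to the path of a conditioned martingale.

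For $K\ge1$ put $b(K)=(\sqrt K+\sqrt{K-1})^2$. The numbers $b(K)$ and $1/b(K)$ are the roots $\beta$ of $(1+\beta)^2=4\beta K$. The function $b$ is locally $1/2$-Hölder continuous, and $b(R^2)=1/\theta$.

**Lemma 3.** *Let $g$ be Lipschitz on $[0,1]$ with $g(0)=0$. Put $I(x)=\int_0^xg'^2$ and $q(x)=g(x)^2/x$. Suppose that $I\le Kq+B$ on $[x_0,1]$, where $K>1$, $B\ge0$ and $x_0>0$. Then, with $b=b(K)$,*
$$b^{-1}x^{b}q(1)-\frac{2bB}{b-1}\;\le\; q(x)\;\le\; b\,x^{1/b}q(1)+\frac{2bB}{b-1},\qquad x_0\le x\le1 .$$

*Proof.* Let $\beta\in\{b,1/b\}$ and $\lambda=(1+\beta)/2$, so that $\lambda^2=\beta K$. The function $\Psi(x)=x^{-\beta}\big(I(x)-B-\lambda q(x)\big)$ satisfies, almost everywhere on $[x_0,1]$,
$$x^\beta\Psi'=g'^2-2\lambda\frac{gg'}{x}+2\lambda^2\frac{g^2}{x^2}-\beta\,\frac{I-B}{x}\ge\Big(g'-\lambda\frac gx\Big)^2\ge0 .$$
Hence $\Psi(x)\le\Psi(1)\le(K-\lambda)q(1)$. Since $I\ge q$ and $K-\lambda=(1-\lambda)\lambda/\beta$,
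$$(1-\lambda)\Big(q(x)-\frac\lambda\beta\,x^\beta q(1)\Big)\le B .$$
For $\beta=b$ we have $1-\lambda=-(b-1)/2$ and $\lambda/\beta\ge1/b$. For $\beta=1/b$ we have $1-\lambda=(b-1)/(2b)$ and $\lambda/\beta\le b$. ∎

Now fix $M\in\mathcal M(R)$ and a large level $u$. Put
$$L=\log u,\qquad \epsilon=L^{-3},\qquad d_k=(1-\epsilon^2)^k .$$
Let $N$ be the first index with $d_N\le u^{-4}$, so that $N\le4L^7+1$. Let $g$ be the linear interpolation of $x\mapsto M_1-M_{1-x}$ at the nodes $0,d_N,\dots,d_0$. The argument $x$ is the remaining time. Define $I$ and $q$ as in Lemma 3, and let $\xi=M_1-u$ be the overshoot.

**Lemma 4.** *There is $C\ge1$ such that, with $K=R^2(1+C\epsilon)$ and $B=CL^{11}$, the event*
$$I(x)\le K\,\frac{\big((g(x)-\xi)^+\big)^2}{x}+B\quad\text{for all }x\in[u^{-4},1] \tag{2}$$
*has conditional probability at least $1-e^{-L^2}$ given $M_1>u$.*

*Proof.* Put
$$z_k=\frac{u-M_{1-d_k}}{\sqrt{d_k}}=\frac{g(d_k)-\xi}{\sqrt{d_k}},\qquad h_k=\mathbb P(M_1>u\mid\mathcal F_{1-d_k}).$$
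Lemma 1(b) gives $h_k\ge\exp\big(-(z_k^++C)^2/2\big)$.

The energy $I(d_k)$ is a sum of at most $N+1$ squared rescaled increments of $M$ after time $1-d_k$. Apply Lemma 1(a) to them successively. Markov's inequality gives
$$\mathbb P\Big(\frac{(1-\epsilon)I(d_k)}{2R^2}>L^8-\log h_k\,\Big|\,\mathcal F_{1-d_k}\Big)\le h_k\,e^{-L^8}\epsilon^{-(N+1)/2}.$$
Take expectations, use $\mathbb Eh_k=\mathbb P(M_1>u)$, and sum over $k\le N$. Since $N\log(1/\epsilon)=o(L^8)$, we obtain that outside an event of probability at most $e^{-L^2}\mathbb P(M_1>u)$,
$$\sqrt{(1-\epsilon)I(d_k)}\le R\,(z_k^++2L^4),\qquad 0\le k\le N .$$

Let $k<N$ and $x\in[d_{k+1},d_k]$. By Cauchy–Schwarz, $|g(d_k)-g(x)|\le\epsilon\sqrt{d_kI(d_k)}$. Therefore
$$z_k^+\le\frac{(g(x)-\xi)^+}{\sqrt x}+\epsilon\sqrt{I(d_k)} .$$
Since $I(x)\le I(d_k)$, the last two displays give
$$\big(\sqrt{1-\epsilon}-R\epsilon\big)\sqrt{I(x)}\le R\Big(\frac{(g(x)-\xi)^+}{\sqrt x}+2L^4\Big).$$
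Square this and use $(v+w)^2\le(1+\epsilon)v^2+(1+1/\epsilon)w^2$. ∎

If $M_1>u$, then $(g-\xi)^+\le|g|$, so (2) implies the hypothesis of Lemma 3. Here $b=b(K)$ satisfies
$$b-1\ge\sqrt\epsilon,\qquad |b-1/\theta|+|1/b-\theta|\le CL^{-3/2}. \tag{3}$$
Thus, when $M_1>u$ and (2) holds,
$$b^{-1}x^bM_1^2-L^{13}\le q(x)\le b\,x^{1/b}M_1^2+L^{13},\qquad u^{-4}\le x\le1. \tag{4}$$

**Proposition 3.1.** *For all $u\ge u_0(R_0)$ and all $M\in\mathcal M(R)$,*
$$\mathbb P\big(M_1>u+u^{-\theta}(\log u)^{13}\big)\le e^{-(\log u)^2}\,\mathbb P(M_1>u).$$

*Proof.* Suppose that $M_1>u$ and that (2) holds. Since $g(0)=0<\xi<g(1)$, there is $x\in(0,1)$ with $g(x)=\xi$.

If $x<u^{-4}$, then $\xi^2\le xI(1)\le u^{-4}(Ku^2+B)\le Cu^{-2}$.

If $x\ge u^{-4}$, then (2) gives $q(x)\le I(x)\le B$. By (4), $x^bu^2\le CL^{13}$, and (3) yields $x\le CL^{13}u^{-2\theta}$. Hence $\xi^2=xq(x)\le CL^{24}u^{-2\theta}$.

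In both cases $\xi\le L^{13}u^{-\theta}$. Now apply Lemma 4. ∎

The exponent $\theta$ cannot be increased. The next proposition provides a martingale whose overshoot is asymptotically exponential on the scale $u^{-\theta}$, up to powers of $\log u$. Its proof is given in Section 6.

**Proposition 3.2.** *Let $1+\ell_2^{-3}\le R\le R_0$ and $n/\ell\le m\le n$, where $R$ and $m$ may depend on $n$. There are $M\in\mathcal M(R)$ and $u,s>0$, depending on $n$, with the following properties as $n\to\infty$.*

*(a) $M_1$ is symmetric, and $m\,\mathbb P(M_1>u+ys)\to e^{-y}$ for every $y\in\mathbb R$.*

*(b) $\sqrt{2\ell}+\ell^{1/3}\le u\le(R+o(1))\sqrt{2\ell}$, and $us\sim R^2\big(\ell/\ell_2^{13}\big)^{(1-\theta)/2}$.*

*(c) The volatility of $M$ is an adapted functional of $W$. It equals one at times $0$ and $1$ and has Lipschitz constant at most $\ell^2$. It is identically one outside an event of probability at most $n^{-1+o(1)}$.*

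By (b), $s\to0$ and $s\ge c\,\ell^{-\theta/2}\ell_2^{-13/2}$.

Take $m$ independent copies of $M_1$. By (a), the point processes of the values $(M_1-u)/s$ and $(-M_1-u)/s$ converge jointly to independent Poisson processes with intensity $e^{-y}\mathrm dy$. The gaps of such a process, counted from the top, are independent exponential variables with rates $1,2,\dots$; see Lemmas 2–4 of Bibinger (2024). Keep the $J$ outermost gaps on each side and let $J\to\infty$. The maximal gap $G$ of the $m$ copies then satisfies
$$\liminf_{n\to\infty}\mathbb P(G>xs)\ge\mathbb P(\mathfrak D>x),\qquad x>0. \tag{5}$$

We arrive at the main result.

**Theorem 1.** *Fix $R>1$ and let $\theta=(R-\sqrt{R^2-1})^2$. Put*
$$\overline a_n=(\log n)^{-\theta/2}(\log\log n)^{13},\qquad \underline a_n=(\log n)^{-\theta/2}(\log\log n)^{-7}.$$

*(i) $\ \sup_{X\in\mathcal M(R)}\mathbb P(G_n>\overline a_n)\to0$.*

*(ii) There are $X^n\in\mathcal M(R)$ with $\mathbb P(G_n>\underline a_n)\to1$. Their $n$ returns are i.i.d. and their volatilities are continuous. For each $\alpha\in(0,1/2)$ and all large $n$, they satisfy $\mathbb E[(\sigma_{t+h}-\sigma_t)^2]\le h^{2\alpha}$ for $0\le t\le t+h\le1$.*

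*(iii) There are fixed processes $X\in\mathcal M(R)$ with $\limsup_n\mathbb P(G_n>\underline a_n)=1$. Their laws contain a dense $G_\delta$ subset of $\mathcal M(R)$ in the weak topology.*

*Proof.* (i) Put $\delta=\overline a_n/2$ and let $v\in[\sqrt\ell/2,2R\sqrt\ell]$. Then $\delta\ge v^{-\theta}(\log v)^{13}$.

Suppose that some return exceeds $v+\delta$ and that none lies in $(v,v+\delta]$. Then the first return to exceed $v$ also exceeds $v+\delta$. By Proposition 3.1, this has probability
$$\sum_{j=1}^n\mathbb E\Big[\mathbf 1\{Y_i\le v\text{ for }i<j\}\,\mathbb P\big(Y_j>v+\delta\mid\mathcal F_{(j-1)/n}\big)\Big]\le e^{-(\log v)^2}\,\mathbb P\big(\max_jY_j>v\big)\le e^{-\ell_2^2/5}.$$
There are at most $C\ell$ multiples of $\delta$ in the range of $v$, and $\ell e^{-\ell_2^2/5}\to0$. So with probability tending to one, no gap inside $[\sqrt\ell/2,2R\sqrt\ell]$ is longer than $2\delta$. The same holds for $-X$. Lemma 2 covers all other gaps.

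(ii) Take $m=n$ in Proposition 3.2, and run an independent rescaled copy of $M$ on each sampling interval. Since $s/\underline a_n\to\infty$, (5) gives the first claim. By property (c), the volatility is continuous and
$$\mathbb E[(\sigma_{t+h}-\sigma_t)^2]\le n^{-1+o(1)}\min(R,n\ell^2h)^2\le n^{2\alpha-1+o(1)}h^{2\alpha}.$$

(iii) Let $U_k\subset\mathcal M(R)$ consist of the laws with $\mathbb P(G_n>\underline a_n)>1-1/k$ for some $n\ge k$. This set is open because $G_n$ is continuous on $C[0,1]$. The space $\mathcal M(R)$ is completely metrizable, so by Baire's theorem it suffices to show that $U_k$ is dense.

Given $X=\int\sigma\,\mathrm dW$, we define $X^n=\int\sigma^n\mathrm dW$. On the last $m=\lceil n/\ell\rceil$ sampling intervals, use the volatility of Proposition 3.2. On each other interval, follow $\sigma$ until $\sqrt n\,|X_t-X_{(j-1)/n}|$ reaches $\ell_2$, and use volatility one for the rest of that interval. By Doob's inequality,
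$$\mathbb E\int_0^1(\sigma_t^n-\sigma_t)^2\,\mathrm dt\le R^2\big(R^2\ell_2^{-2}+m/n\big)\to0 ,$$
so $X^n\to X$ weakly.

With probability tending to one, the first $n-m$ returns of $X^n$ are at most $\ell_2+\sqrt{2\ell}+1$. The two largest of the last $m$ returns are $u+o_{\mathbb P}(1)$. By property (b), they are the two largest of the whole sample. Their difference, divided by $s$, is asymptotically standard exponential. Hence $X^n\in U_k$ for large $n$. ∎

Leverage is needed for the exponent in (ii). If $\sigma$ is independent of $W$, then given $\sigma$ the returns are independent and normal, and $\mathbb P(Y_j>v+\delta\mid\sigma)\le e^{-v\delta/R^2}\mathbb P(Y_j>v\mid\sigma)$. The proof of (i) then works with $\theta$ replaced by one.

Estimating the spot volatility does not remove the effect. Let $\hat\sigma_j^2$ be a local average of $k_n\ge n^{\eta}$ squared returns, with $\eta>0$, as in Bibinger (2024). In (ii) the returns are i.i.d. and sub-Gaussian, so Bernstein's inequality gives $\max_j|\hat\sigma_j^2-\mathbb EY_1^2|=O_{\mathbb P}(n^{-\eta/3})$. The maximal gap of the normalized returns is therefore at least $G_n/R-o_{\mathbb P}(1/\ell)$. Along this sequence of continuous prices, the feasible Rényi test rejects with probability tending to one, however close the fixed $R$ is to one.

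Part (i) shows that a larger critical value repairs this. It also makes spot volatility estimates unnecessary.

**Corollary 3.3.** *Consider the test that rejects if $G_n>\bar Y_n/\log\log n$, where $\bar Y_n=n^{-1}\sum_j|Y_j|$. Let $R\ge1$ and $\kappa>0$ be arbitrary. The test uses neither of them.*

*(a) The rejection probability tends to zero uniformly over $X/\kappa\in\mathcal M(R)$.*

*(b) If one jump of absolute size at least $5R\kappa\sqrt{\log n/n}$ is added to such a process, the rejection probability tends to one.*

*(c) If $X$ is $\kappa W$ plus one jump of size $\kappa(\sqrt{2\log n}+x)/\sqrt n$ at a time independent of $W$, the rejection probability tends to $\Phi(x)$.*

*Proof.* The test is scale invariant, so let $\kappa=1$.

(a) By Lemma 1(b), the conditional means of the $|Y_j|$ are bounded away from zero. Their conditional variances are at most $R^2$. Hence $\bar Y_n\ge c$ with probability tending to one, and Theorem 1(i) applies.

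(b) Let $J\ge5R\sqrt\ell$ be the absolute jump size times $\sqrt n$. On the event of Lemma 2 for the continuous part, $G_n\ge J-4R\sqrt\ell\ge J/5$ and $\bar Y_n\le J$.

(c) The return with the jump is $\sqrt{2\ell}+x+Z$, with $Z$ standard normal. The other returns have maximum $\sqrt{2\ell}+o_{\mathbb P}(1)$ and gaps $O_{\mathbb P}(\ell^{-1/2})$. Also $\bar Y_n\to\sqrt{2/\pi}$ in probability. So, up to an event of vanishing probability, the test rejects exactly when $x+Z>0$. ∎

In setting (c), the Gumbel test of level $a$ with known volatility has limiting power $a+(1-a)\Phi(x)$. The gap test thus attains the limit of that power as $a\downarrow0$.

## 4 Is the Deheuvels law robust?

We now let $R\to1$, as one expects for returns that have been normalized well. The Gumbel statistic is very sensitive in this regime. Multiplying standard normal returns by $R$ shifts it by about $2(R-1)\log n$. The limit (1) tolerates far larger errors if the returns are i.i.d. The reason is that the overshoot remains exponential long after the tail probabilities have ceased to be close to normal ones.

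**Proposition 4.1.** *Let $u\to\infty$ and $R\to1$ with $(1-\theta)\log u\to\gamma<\infty$. Uniformly over $M\in\mathcal M(R)$ and bounded $y\ge0$,*
$$\exp(-ye^{\gamma})-o(1)\le\mathbb P\big(M_1>u+y/u\,\big|\,M_1>u\big)\le\exp(-ye^{-\gamma})+o(1).$$

*Proof.* We use the notation of Lemma 4. Choose a node $d$ with $u^2d\sim L^{14}$. By (3), $d^{b-1}\to e^{-2\gamma}$ and $d^{1/b-1}\to e^{2\gamma}$.

Suppose that $M_1>u$ and that (2) holds. The proof of Proposition 3.1 gives $\xi=O(L^{13}/u)$. Hence $M_1\sim u$ and $\xi/\sqrt d=O(L^6)$. By (4),
$$e^{-2\gamma}-o(1)\le\frac{q(d)}{u^2d}\le e^{2\gamma}+o(1).$$
The lower bound in (4) is positive on $[d,1]$ and $g(1)>0$, so $g(d)>0$. Therefore $z=(u-M_{1-d})/\sqrt d=\sqrt{q(d)}-\xi/\sqrt d$ satisfies
$$e^{-\gamma}-o(1)\le\frac{z}{u\sqrt d}\le e^{\gamma}+o(1). \tag{6}$$
By Lemma 4, this holds with conditional probability tending to one.

Put $M'=(M_1-M_{1-d})/\sqrt d$. Conditioning on $\mathcal F_{1-d}$ gives
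$$\mathbb P\big(M_1>u+y/u\,\big|\,M_1>u\big)=\mathbb E\bigg[\frac{\mathbb P\big(M'>z+y/(u\sqrt d)\,\big|\,\mathcal F_{1-d}\big)}{\mathbb P\big(M'>z\,\big|\,\mathcal F_{1-d}\big)}\,\bigg|\,M_1>u\bigg].$$
The ratio lies in $[0,1]$. On the event (6) it is a quantity of the original kind, with $u$ replaced by $z\asymp L^7$ and $y$ replaced by $y'=yz/(u\sqrt d)$.

We repeat this reduction once. Since $(1-\theta)\log z\to0$, the second step has $\gamma=0$. It leads to a level $z'\sim(\log z)^7$ and a parameter $y'+o(1)$. Now $R-1=O(L^{-2})$, so $(R-1)z'^2\to0$. By Lemma 1(b), tail probabilities at this last level are asymptotically equivalent to normal ones. The ratio is therefore $e^{-y'}+o(1)$, and (6) finishes the proof. ∎

Let $\mathcal I_n(R)$ be the set of $X\in\mathcal M(R)$ whose returns $Y_1,\dots,Y_n$ are i.i.d. Leverage within a sampling interval remains allowed.

**Theorem 2.** *Let $R_n\to1$ and $\sqrt{R_n^2-1}\,\log\log n\to\gamma\in[0,\infty]$. For every $x>0$,*
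$$\lim_{n\to\infty}\ \sup_{X\in\mathcal I_n(R_n)}\mathbb P\big(\sqrt{2\log n}\,G_n>x\big)=\mathbb P\big(\mathfrak D>xe^{-\gamma}\big).$$
*The convergence (1) holds uniformly over $\mathcal I_n(R_n)$ if and only if $\gamma=0$.*

*Proof.* We have $1-\theta\sim2\sqrt{R_n^2-1}$. Hence $(1-\theta)\log u\to\gamma$ whenever $u\asymp\sqrt\ell$.

*Lower bound.* For $\gamma=0$, take Brownian motion. For $\gamma>0$, use Proposition 3.2 with $m=n$. Property (b) gives $\sqrt{2\ell}\,s\to e^\gamma$, and (5) applies. This also settles $\gamma=\infty$.

*Upper bound.* Let $\gamma<\infty$ and take any sequence of processes in $\mathcal I_n(R_n)$. Put $T(v)=\mathbb P(Y_1>v)$ and $\psi(z)=\inf\{v:T(v)\le\bar\Phi(z)\}$. We may assume that $Y_j=\psi(Z_j)$ with i.i.d. standard normal $Z_j$.

The following statements are uniform in $z\in[\sqrt\ell/4,3\sqrt\ell]$. By Lemma 1(b), $v=\psi(z)\sim z$. For every $\eta>0$ we have $T(v)\le\bar\Phi(z)\le T(v-\eta/v)$, so Proposition 4.1 gives $T(v)\sim\bar\Phi(z)$. For bounded $t\ge0$ it follows that
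$$\frac{T(\psi(z+t/z))}{T(\psi(z))}=e^{-t}+o(1).$$
Comparing this with Proposition 4.1 and using the monotonicity of $T$, we obtain
$$e^{-\gamma}t-o(1)\le z\big(\psi(z+t/z)-\psi(z)\big)\le e^{\gamma}t+o(1). \tag{7}$$
The left tail is treated in the same way.

Let $G_n^0$ be the maximal gap of the $Z_j$. By (1), $\sqrt\ell\,G_n^0=O_{\mathbb P}(1)$. So (7) applies to every gap of the $Z_j$ that lies outside $(-\sqrt\ell/4,\sqrt\ell/4)$. By Lemma 2, the remaining gaps and their images under $\psi$ are at most $2/\ell$, with probability tending to one. Thus
$$e^{-\gamma}\sqrt{2\ell}\,G_n^0-o_{\mathbb P}(1)\le\sqrt{2\ell}\,G_n\le e^{\gamma}\sqrt{2\ell}\,G_n^0+o_{\mathbb P}(1).$$
Together with (1), this gives the upper bound, and uniform convergence when $\gamma=0$. ∎

The restriction to i.i.d. returns cannot simply be dropped. A volatility that remembers earlier extremes can wait for a large gap and then calm down. By Theorem 1(i) this cannot worsen the exponent, but it does affect the limit law.

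**Proposition 4.2.** *Let $R_n\to1$. If $(R_n-1)\log n\to0$, then (1) holds uniformly over $\mathcal M(R_n)$. If $(R_n-1)\log n\to\infty$, then for every $x>0$,*
$$\sup_{X\in\mathcal M(R_n)}\mathbb P\big(\sqrt{2\log n}\,G_n>x\big)\to1 .$$

*Proof.* Let $Z_j$ be the rescaled increments of $W$. Each $Y_j-Z_j$ is sub-Gaussian with scale $R_n-1$. So $\max_j|Y_j-Z_j|=O_{\mathbb P}((R_n-1)\sqrt\ell)$, which proves the first claim.

For the second, fix $J$ and split the sample into $J$ consecutive blocks of nearly equal length. Call a block successful if its two largest $Z_j$ differ by more than $x/\sqrt{2\ell}$. These events are independent, with probabilities tending to $e^{-x}$. On block $i$ use volatility $1+i(R_n-1)/J$ if no earlier block was successful, and volatility one otherwise.

In every block the two largest $Z_j$ equal $c_n+O_{\mathbb P}(\ell^{-1/2})$, with a common sequence $c_n\sim\sqrt{2\ell}$. Since $(R_n-1)c_n\sqrt\ell\to\infty$, the two largest returns come from the last block with raised volatility, with probability tending to one. The limit inferior of the probability in question is thus at least $1-(1-e^{-x})^J$. Let $J\to\infty$. ∎

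## 5 Outlook

All rates here are logarithmic. They describe what a gap between ordered returns can prove asymptotically, and they do not supply finite-sample critical values. We have not optimized the powers of $\log\log n$ in Theorem 1.

The processes in Theorem 1(ii) depend on $n$, and those in (iii) attain the rate along a subsequence. We do not know whether one process can attain it along all sampling frequencies. The power statements of Corollary 3.3 concern a single jump. Many jumps of graded sizes may fill each other's gaps, so they need a separate analysis. It would also be interesting to find the exponent for the local minima used under limit order microstructure noise.

## 6 Proof of Proposition 3.2

We prescribe a route to the level $u$ that slows down like a power of the remaining time. The volatility is high as long as the martingale passes checkpoints along this route. After the first miss it equals one for good. A deterministic relative of this device, a power curve along which motion is cheap, is used by Cannarsa and Cardaliaguet (2010) to disprove uniform Lipschitz bounds for Hamilton–Jacobi equations.

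**The route.** We redefine the auxiliary notation of Section 3. Put
$$\epsilon=\ell_2^{-4},\qquad V=R^2-\epsilon,\qquad K=(1-\epsilon)V>1,\qquad b=b(K),\qquad\lambda=\frac{1+b}2 .$$
Then $|1/b-\theta|\le C\ell_2^{-2}$. Let $\rho=1-\ell_2^{-5}$, and let $N$ be the first index with $\rho^{bN}\le\ell_2^{13}/\ell$. Then $N\le\ell_2^6$ and $\rho^{bN}\sim\ell_2^{13}/\ell$. Put
$$d_k=\rho^k/\ell_2\quad(0\le k\le N),\qquad d_{N+1}=0,\qquad t_k=1-d_k .$$
All intervals $[t_k,t_{k+1}]$ have length at least $1/\ell$.

For the moment let $u\in[\sqrt\ell,2R\sqrt\ell]$ be arbitrary. The estimates below are uniform in $u$. At remaining time $x\le d_0$, the route has remaining distance
$$f(x)=u\,d_0\,(x/d_0)^\lambda .$$
Let $z_k=f(d_k)/\sqrt{d_k}$. Since $\lambda^2/(2\lambda-1)=K$,
$$\int_0^{d_k}f'^2=Kz_k^2,\qquad z_k^2=u^2d_0\rho^{bk}\ge z_N^2\asymp\ell_2^{12}\qquad(0\le k\le N). \tag{8}$$
Define $s=V\sqrt{d_N}/z_N$. Then $s\le1$ and
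$$us=V\rho^{-(b-1)N/2}\sim R^2\big(\ell/\ell_2^{13}\big)^{(1-\theta)/2}. \tag{9}$$

**The volatility.** With $w=\ell^{-3}$, let
$$A_k=\big\{|M_{t_i}-u+f(d_i)|\le w\ \text{ for }0\le i\le k\big\},\qquad 0\le k\le N .$$
Let $A_k^-$ be the same event for $-M$. The events $A_0$ and $A_0^-$ are disjoint.

We define $M$ recursively. On $[0,t_0]$ let $\sigma=1$. On $[t_k,t_{k+1}]$ let $\sigma=1$ unless $A_k\cup A_k^-$ occurs. If it occurs, let $\sigma^2$ be the deterministic symmetric trapezoid that equals $1$ at both ends, has plateau $R^2$, and has mean value $V$. Each ramp occupies the fraction $\epsilon/(R^2-1)<1/2$ of the interval.

Thus $M\in\mathcal M(R)$ and $M_1$ is symmetric. The volatility equals one at times $0$ and $1$, and its Lipschitz constant is at most $R^4\ell/\epsilon\le\ell^2$.

**Paths that pass all checkpoints.** Fix $y\in\mathbb R$ and put $v=u+ys$. On $A_N$, the last increment is conditionally $\mathcal N(0,Vd_N)$. Since $z_N\to\infty$ and $w=o(s)$,
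$$\mathbb P(A_N,\,M_1>v)\sim p\,e^{-y},\qquad\text{where}\quad p=\mathbb P(A_N)\,\bar\Phi\big(z_N/\sqrt V\big). \tag{10}$$

We bound $p$ from below. Let $k<N$, $\Delta=d_k-d_{k+1}$ and $a=f(d_k)-f(d_{k+1})$. On $A_k$, the next checkpoint is passed if an $\mathcal N(0,V\Delta)$ variable falls into an interval of length $2w$ contained in $[a-2w,a+2w]$. Since $a/\Delta\le\lambda u$ and $\Delta\ge1/\ell$,
$$\frac{(a+2w)^2}{\Delta}\le\frac{a^2}{\Delta}+o(1)\le\int_{d_{k+1}}^{d_k}f'^2+o(1).$$
The conditional probability of passing is therefore at least
$$\ell^{-4}\exp\Big(-\frac1{2V}\int_{d_{k+1}}^{d_k}f'^2\Big).$$
For $k=N$, the same expression is a lower bound for $\bar\Phi(z_N/\sqrt V)$. Similarly, $\mathbb P(A_0)\ge\ell^{-4}\exp(-u^2(1-d_0)/2)$.

We multiply these bounds and use (8), $K/V=1-\epsilon$ and $\ell^{-4(N+2)}\ge\exp(-5\ell_2^7)$. This gives
$$p\ge\mathbb P(A_k)\exp\Big(-\frac{(1-\epsilon)z_k^2}2-5\ell_2^7\Big),\qquad 0\le k\le N. \tag{11}$$
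Including the factor $\mathbb P(A_0)$ and using $\epsilon d_0=\ell_2^{-5}$, we also get
$$p\ge\exp\Big(-\frac{(1-\ell_2^{-5})u^2}2-5\ell_2^7\Big). \tag{12}$$

**Paths that miss a checkpoint.** Let $k<N$. On $A_k\setminus A_{k+1}$, the increment $M_1-M_{t_k}$ coincides with a Wiener integral over $[t_k,1]$ with a deterministic integrand. That integral is independent of $\mathcal F_{t_k}$ and has variance
$$V(d_k-d_{k+1})+d_{k+1}\le d_k\big(1+R^2\ell_2^{-5}\big).$$
For $M_1>v$, it must exceed $f(d_k)-w-|y|s$. This is at least $(1-\ell_2^{-5})f(d_k)$, because $s/f(d_k)\le V/z_N^2=O(\ell_2^{-12})$. By (11) and (8),
$$\mathbb P(A_k\setminus A_{k+1},\,M_1>v)\le\mathbb P(A_k)\exp\Big(-\frac{(1-C\ell_2^{-5})z_k^2}2\Big)\le p\exp\Big(-\frac{\epsilon z_k^2}{4}+5\ell_2^7\Big)\le p\,e^{-c\ell_2^8}.$$
The sum over $k<N$ is $o(p)$.

It remains to treat $A_0^c$. Outside $A_0\cup A_0^-$ we have $M_1=W_1$. On $A_0^-$ we have $M_{t_0}<0$, and the remaining quadratic variation is at most $R^2d_0\le1$. Hence, by (12),
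$$\mathbb P(A_0^c,\,M_1>v)\le2e^{-v^2/2}\le2p\exp\Big(|y|u-\frac{u^2}{2\ell_2^5}+5\ell_2^7\Big)=o(p).$$
Together with (10), we have shown that
$$\mathbb P(M_1>u+ys)\sim p\,e^{-y}. \tag{13}$$

**The choice of $u$.** The times $t_k$ do not depend on $u$. Moreover, $\mathbb P(A_N)$ is the probability that a fixed Gaussian vector lies in a box whose centre is linear in $u$. So $p$ is continuous in $u$.

At $u=\sqrt\ell$, (12) gives $p>1/m$. At $u=2R\sqrt\ell$, (13) and Lemma 1(b) give $p<1/m$. We choose $u$ in between with $p=1/m$. Then (13) is property (a).

Inequality (12) and $\log m\ge\ell-\ell_2$ yield
$$u\ge\sqrt{2\ell}\,\big(1+\ell_2^{-5}/3\big)\ge\sqrt{2\ell}+\ell^{1/3}.$$
Lemma 1(b) and (13) yield $u\le(R+o(1))\sqrt{2\ell}$. With (9), this proves (b).

Finally, the volatility is identically one outside $A_0\cup A_0^-$. This event has probability at most $2\exp\big(-(u(1-d_0)-w)^2/2\big)\le n^{-1+o(1)}$, which completes (c). ∎
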